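# Invented Variables In Place Of Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin showed that a propositional Horn sentence can be corrected without hints, at the price of queries that chain forward through all $n$ variables. We show that a learner can avoid this price by inventing variables for use in its equivalence queries. A randomized algorithm corrects any sentence of $m$ clauses that is $\Delta$ edits from the target with an expected $O(\Delta\log(m+n+\Delta))$ equivalence and derivation queries. Its hypotheses are Horn sentences of polynomial size with $O(n^2\log n)$ invented variables, and it runs in expected polynomial time given an NP oracle.

We also prove two lower bounds. With polynomial-size hypotheses and $r=o(n/\log n)$ invented variables, finding one missing fact can require $\Omega(n/(\sqrt{r+1}\log^2 n))$ queries. If one-way functions exist, then for every $\epsilon>0$ a polynomial-time learner can be forced to make $n^{1-\epsilon}$ queries with $\Delta\le n^\epsilon$, however many variables it invents.

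## 1 Introduction

Let $V$ be a known set of $n\ge2$ variables. A Horn clause is written $(A\to z)$, where $A\subseteq V$ and $z\in V\cup\{\bot\}$. It is *definite* if $z\ne\bot$, and a *fact* if in addition $A$ is empty. The clause $(B\to y)$ *subsumes* it if $B\subseteq A$ and $y\in\{z,\bot\}$. A Horn sentence implies $(A\to z)$ exactly when forward chaining from $A$ reaches $z$ or $\bot$. The learner is given a Horn sentence $\phi_0$ and must find one equivalent to an unknown target $\phi_*$.

Angluin's algorithm *IHL* [1] does this with hints, which name intermediate variables of a derivation. Her algorithm *NIHL* [2] needs no hints, but she judges it impractical. With hints drawn from one derivation, the cost of locating a missing clause is bounded by the size of that derivation. Without them, *NIHL* tests every variable as a possible next step.

We ask whether a learner that is given no intermediate variables can do as well by making up its own. There are two kinds of queries:

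1. A *derivation query*, as in [2], presents a Horn clause over $V$. The teacher reports "subsumed" if a clause of $\phi_*$ subsumes it, and otherwise "implied, but not subsumed" or "not implied", as appropriate.

2. An *equivalence query* presents a Horn sentence $\psi$, the *hypothesis*, which may contain *invented variables* outside $V$. The teacher says "yes" if $\psi$ and $\phi_*$ imply the same Horn clauses over $V$. Otherwise it gives a *counterexample*, a Horn clause over $V$ implied by just one of them.

Without invented variables this is the model of [2]. With them, a counterexample may be hard to find. We therefore call a teacher *lazy* if, when $\psi$ has invented variables and implies $\phi_*$, it may merely say that $\psi$ implies $\phi_*$. A lazy teacher needs only polynomial time. Our algorithm works with lazy teachers, and our lower bounds hold for teachers that always answer in full.

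An *edit* deletes a clause, adds a clause with no antecedents, or adds or removes one antecedent. Our main result is the following.

**Theorem 1** *Suppose $\phi_0$ has $m$ clauses and can be made equivalent to $\phi_*$ by at most $\Delta$ edits, where $\Delta\ge1$. The randomized algorithm VHL, which is not told $\Delta$, outputs a Horn sentence over $V$ equivalent to $\phi_*$ after an expected $O(\Delta\log(m+n+\Delta))$ queries. Its hypotheses have $O(n^2\log n)$ invented variables and size polynomial in $m$, $n$ and $\Delta$. Its expected time is polynomial in these parameters given an NP oracle, and $(m+n+\Delta)^{O(\Delta)}$ without one.*

Unlike the bound for hints, this one does not depend on the lengths of derivations. For constant $\Delta$ it gives logarithmically many queries in polynomial time.

Say that a learner *needs more than $q$ queries* if, for some target and teacher, it halts correctly within $q$ queries with probability at most $1/2$. Call the *proof length* of an instance the least $\ell$ such that every clause implied by $\phi_*$ but not by $\phi_0$ has a derivation from $\phi_*$ of at most $\ell$ steps. When $\Delta$ and $\ell$ are small, hints are cheap.

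**Theorem 2** *There is a constant $\alpha>0$ with the following property. Suppose that $S\ge2$, that $r+1\le\alpha n/\log(nS)$, and that*
$$q=\frac{\alpha n}{\sqrt{r+1}\,\log n\,\log S}\ge1 .$$
*There is an acyclic definite $\phi_0$ of size polynomial in $n$ on which every learner whose hypotheses have at most $S$ clauses and $r$ invented variables needs more than $q$ queries. This holds even if $\phi_*$ is $\phi_0$ plus one fact and the proof length is $O(\log n\log S)$.*

**Theorem 3** *Fix $\epsilon>0$ and a randomized polynomial-time learner, which may invent any number of variables.*

*(a) If one-way functions exist, then for infinitely many $n$ the learner needs more than $n^{1-\epsilon}$ queries. This holds even if $\phi_0$ is acyclic, definite and of polynomial size, $\phi_*$ is $\phi_0$ plus at most $n^\epsilon$ facts, and the proof length is at most $n^\epsilon$.*

*(b) If exponentially secure pseudorandom functions exist, the same holds with polylogarithmic proof length and a constant number of facts. The constant depends on $\epsilon$ and the learner.*

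Horn sentences are learnable in polynomial time from truth assignments [4] and from entailment [9], but the query bounds of those algorithms are polynomial in $n$. Query bounds logarithmic in $n$ are the goal of theory revision [12, 13]. That work uses truth assignments as examples and treats restricted classes of Horn sentences, so its results and ours are not directly comparable.

Our algorithm is a form of the halving algorithm [16]. Voting among candidates sampled with an NP oracle is due to Bshouty et al. [7], and refuting a bad vote with a few queries is the idea behind certificates [15]. The new point is that the deductive closure of a vote is a small Horn sentence with invented variables, and that one derivation query repairs any error introduced by taking the closure. Inventing predicates is an old device in logic programming [17].

Theorem 2 combines an adversary in the style of [3] with Bloom filters [6] and the greedy argument for cover-free families [10, 18]. For Theorem 3, Horn sentences with *hidden* variables are known to be cryptographically hard to learn (see [8, Section 9]), and Servedio [19] constructed classes for which attribute-efficient learning is computationally hard. In our setting every variable of the target is open to queries, and the work is to make those queries useless.

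## 2 The algorithm *VHL*

The algorithm keeps a bound $d$, initially 1. A list of at most $d$ edits can be coded in $k_d=O(d\log(m+n+d))$ bits. Every string of that length, with ill-formed entries ignored, denotes an edited version of $\phi_0$. We identify each string with the sentence it denotes.

The algorithm also keeps a record of true statements about $\phi_*$, of the forms "it implies $C$", "it does not imply $C$", and "it is implied by $\psi$". Let $H$ be the set of strings of length $k_d$ that satisfy the current record. A *committee* is a sequence of $t=72n$ independent uniform samples from $H$.

**The procedure *VHL*$(\phi_0)$**

1. While $H$ is empty, double $d$.

2. Draw a committee, let $\psi$ be the result of *Vote* on it, and make an equivalence query with $\psi$.

3. Suppose the reply is a counterexample $C$. If $\psi\nvdash C$, record that $\phi_*$ implies $C$; otherwise call *Split*$(C)$. Go to step 1.

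4. Any other reply shows that $\psi$ implies $\phi_*$. Record this. If $H$ is now empty, go to step 1. Otherwise draw a second committee from the new $H$, and make an equivalence query with the conjunction $\chi$ of its members.

5. If the reply is "yes", output $\chi$ and halt. Otherwise it is a counterexample $C$. If $\chi\nvdash C$, record that $\phi_*$ implies $C$; otherwise call *Split*$(C)$. Go to step 1.

Throughout, $p(C)$ is the fraction of the *first* committee of the current round that implies $C$.

**Counters.** Given variables $v_1,\dots,v_t$, place them at the leaves of a balanced binary tree. An internal node $g$ above $j$ leaves gets new variables $g_1,\dots,g_j$; for a leaf, $g_1$ is the given variable. If $g$ has children $g'$ and $g''$, include the clauses $(g'_a\wedge g''_b\to g_{a+b})$ for $a+b\ge1$, omitting an antecedent whose index is 0.

By induction, $g_a$ is derived from a set of leaves exactly when at least $a$ of them lie below $g$. This *counter* has $O(t\log t)$ variables and $O(t^2)$ clauses.

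***Vote.*** Let the committee be $\phi_1,\dots,\phi_t$. For each $i$, invent a variable $x^i$ for every $x\in V\cup\{\bot\}$, so that $\bot^i$ is an ordinary variable. The sentence $\psi$ consists of:

- a copy of each $\phi_i$ over the variables $x^i$;
- the clauses $(v\to v^i)$ and $(\bot^i\to v^i)$ for all $v\in V$ and all $i$;
- for each $x\in V\cup\{\bot\}$, a counter on $x^1,\dots,x^t$, and a clause deriving $x$ when the count reaches $2t/3$.

There are $O(nt\log t)=O(n^2\log n)$ invented variables.

Given a set $B\subseteq V$, the $i$th copy derives $x^i$ exactly when $\phi_i\vdash(B\to x)$. Hence $\psi$ implies every clause $C$ with $p(C)\ge2/3$. Conversely, forward chaining in $\psi$ adds an element $x$ of $V\cup\{\bot\}$ only when $p(B\to x)\ge2/3$, where $B$ is the subset of $V$ obtained so far.

***Split.*** The input is a clause $C=(A\to z)$ implied by $\psi$ but not by $\phi_*$. The call in step 5 meets this condition, because $\psi$ implies every member of the second committee and hence implies $\chi$. Using at most one derivation query, *Split* records a statement about one clause that is false of at least a third of the first committee.

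If $p(C)\ge1/3$, it records that $\phi_*$ does not imply $C$.

Otherwise, chain forward in $\psi$ from $A$. Let $x_1,\dots,x_l$ be the variables of $V$ derived before $z$ or $\bot$ is first reached. Put $A_j=A\cup\{x_1,\dots,x_j\}$ and $p_j=p(A_j\to z)$. Then $p_0<1/3$. Also $p_l\ge2/3$, since a sentence that implies $(A_l\to\bot)$ implies $(A_l\to z)$.

Take the least $j$ with $p_j\ge1/3$. A member that implies both $(A_{j-1}\to x_j)$ and $(A_j\to z)$ implies $(A_{j-1}\to z)$. At most a third of the members fail to imply the first of these clauses. Therefore
$$\tfrac13\le p_j\le p_{j-1}+\tfrac13<\tfrac23 .$$
*Split* makes a derivation query with $(A_j\to z)$ and records whether that clause is implied. Either answer is false of at least a third of the committee.

**Proof of Theorem 1.** Any output is correct, because it has passed an ordinary equivalence query. Once $d\ge\Delta$, some string denotes a sentence equivalent to $\phi_*$, and that string never leaves $H$. So $d<2\Delta$ throughout, which gives the bounds on the hypotheses.

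Call a committee *fair* if, for every Horn clause over $V$, the fraction of the committee that implies the clause is within $1/6$ of the corresponding fraction of the set it was drawn from. By Hoeffding's inequality, a committee is unfair with probability at most
$$2(n+1)2^ne^{-t/18}\le 1/4 .$$
Thus, whatever the past, all committees of a round are fair with probability at least $1/2$.

We claim that such a round either halts or removes at least a sixth of $H$.

- If step 3 receives $C$ with $\psi\nvdash C$, then $p(C)<2/3$. The recorded statement is false of more than a third of the committee, and so of at least a sixth of $H$.
- A call to *Split* removes at least a sixth of $H$ for the same reason.
- If step 4 empties $H$, there is nothing to prove.
- If step 5 receives $C$ with $\chi\nvdash C$, then no member of the second committee implies $C$. So at most a sixth of the set it was drawn from survives.

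Since $|H|\le2^{k_d}$, the expected number of rounds for a given $d$ is $O(k_d)$. Each round makes at most three queries. Summing over the powers of two below $2\Delta$ gives the query bound.

Membership in $H$ is decided by forward chaining, in time polynomial in $m$, $n$, $d$ and the length of the record. Bellare, Goldreich and Petrank [5] show that, with an NP oracle, a witness for any satisfiable instance of an NP relation can be sampled uniformly in expected polynomial time. The oracle also tests $H$ for emptiness. Without it we enumerate the $2^{k_d}$ strings. The number of rounds has a geometric tail, so both time bounds follow. ∎

The algorithm never distinguishes "subsumed" from "implied, but not subsumed". Theorem 1 therefore holds with the entailment queries of [9] in place of derivation queries.

## 3 Why variables must be invented

Both lower bounds hide the correction in one of many parallel parts of $\phi_0$.

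**Lanes.** Partition $V$ into a set $U$, a set $Z$ of *outputs*, and *lanes* $Y_1,\dots,Y_N$. We use definite sentences $\phi_0$ with four properties:

1. No output is an antecedent.
2. A clause with consequent in $U$ has all its antecedents in $U$.
3. A clause with consequent in $Y_i$ has all its antecedents in $U\cup Y_i$, and at least one in $Y_i$.
4. For every output $z$ and all $y,y'$ in different lanes, $(y\wedge y'\to z)$ is a clause.

A *target in lane $i$* is $\phi_0$ together with a nonempty set of facts from $Y_i$.

Call a clause $(A\to x)$ *plain* if $x$ is an output and $A$ meets no lane. Every other clause has a *default answer* to a derivation query. This answer is computable from $\phi_0$ in polynomial time, and it is correct for all targets outside a single lane determined by the clause. There are two cases.

- If $x$ is not an output, answer as $\phi_0$ would. By properties 2 and 3, the added facts matter only if $x$ lies in their lane.
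- If $x$ is an output and $A$ meets $Y_j$, answer "subsumed" if a clause of $\phi_0$ subsumes the query, and "implied, but not subsumed" otherwise. By property 4, this is correct for every target outside lane $j$.

For a plain clause, subsumption depends only on $\phi_0$. It remains in each construction to say which plain clauses are implied.

**The sentence $\phi_0$.** Put
$$\rho=\lfloor\sqrt r\rfloor+1,\quad K=2\rho,\quad M=r+K+1,\quad c=\lfloor\log_2S\rfloor+1,\quad w=\lceil2\log_2n\rceil .$$
There are $M$ *blocks*. Block $e$ has an output $z_e$ and *inputs* $x_{e,l,b}\in U$, for $1\le l\le c$ and $b\in\{0,1\}$. A set *touches* $e$ if it contains an input of $e$. It *completes* $e$ if it contains $x_{e,l,0}$ or $x_{e,l,1}$ for every $l$.

The first part $\Gamma$ of $\phi_0$ consists of the clauses $(x_{e,l,b}\to u_e)$, a counter on the variables $u_e$, and clauses deriving every output when the count reaches $K+1$. The $u_e$ and the counter variables belong to $U$.

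Each lane has $K$ *keys*, and *cells* $y_{a,p,l}$ for $1\le a\le w$, $1\le p\le2K$ and $1\le l\le c$. Each key $h$ has $w$ associated functions $h_a$ from blocks to $\{1,\dots,2K\}$. For each key $h$, using the cells of its own lane, we include all the clauses
$$(h\wedge x_{e,l,b}\to y_{a,h_a(e),l})\qquad\text{and}\qquad\Big(h\wedge\bigwedge_{a,l}y_{a,h_a(e),l}\to z_e\Big).$$
Finally we add the clauses required by property 4. The sentence is acyclic and has polynomial size.

The variables outside the lanes number $O(M(c+\log M))$, which is at most $n/2$ when $\alpha$ is small. So there is room for
$$N=\Big\lfloor \frac{n}{2K(1+2wc)}\Big\rfloor$$
lanes, and $N\ge6q$ when $\alpha$ is small. Unused variables are put in $U$.

There are $NK$ targets, each obtained by adding one key as a fact. They are pairwise inequivalent, since each implies only its own key. A clause implied by a target but not by $\phi_0$ is derived using the key, at most $wc$ cells, and at most one further step. So the proof length is at most $wc+2$.

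**Choosing the functions.** Let $J$ be a set of at most $K$ blocks and let $e\notin J$. A key $h$ is *bad* for $(e,J)$ if $h_a(e)\in h_a(J)$ for every $a$.

Choose all the functions independently at random. Then each key is bad for a given pair with probability at most $2^{-w}\le n^{-2}$. There are at most $n$ keys, so $K+2$ or more are bad with probability at most $n^{-(K+2)}$. There are at most $n^{K+1}$ pairs. We can therefore fix the functions so that at most $K+1$ keys are bad for any pair.

**Plain clauses.** By default, declare a plain clause $(A\to z_e)$ implied if $\Gamma$ implies it or $A$ completes $e$. Every target implies these clauses.

Suppose the target with key $h$ implies some other plain clause $(A\to z_e)$. Then $A$ touches at most $K$ blocks, and all the cells $y_{a,h_a(e),l}$ in the lane of $h$ are derived. Choose $l$ such that $A$ contains neither $x_{e,l,0}$ nor $x_{e,l,1}$. For every $a$, the cell $y_{a,h_a(e),l}$ must come from another touched block. Hence $h$ is bad for $(e,J)$, where $J$ is the set of touched blocks other than $e$.

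So every clause, plain or not, has a default answer that is wrong for at most $K+1$ targets. Let $G$ be the set of clauses over $V$ that are implied according to their default answers.

**No small hypothesis expresses $G$.** Suppose that $\psi$ has at most $S$ clauses and $r$ invented variables, and that the Horn clauses over $V$ that it implies are exactly those of $G$. We derive a contradiction.

Let $A$ be a set of inputs that touches at most $K$ blocks. By the definition of $G$, forward chaining in $\psi$ from $A$ does not reach $\bot$. The new variables of $V$ that it reaches are the outputs of the completed blocks, together with some of the $u_e$ and counter variables. The latter depend only on the set of touched blocks, and they increase with that set.

Each block $e$ has $2^c>S$ minimal completing sets. Choose one, $T_e$, that is not the set of inputs of $e$ among the antecedents of any clause of $\psi$. For a set $J$ of blocks, let $T_J$ be the union of their sets $T_e$. Let $W(J)$ be the set of invented variables that $\psi$ derives from $T_J$.

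Start with $J$ empty, and add a block to $J$ as long as some block enlarges $W(J)$ by at least $\rho$ variables. Since $r<\rho^2$, this stops with $|J|<\rho$. For each $e\notin J$, the set
$$\sigma_e=W(J\cup\{e\})\setminus W(J)$$
then has fewer than $\rho$ elements.

More than $r$ blocks lie outside $J$, so their sets $\sigma_e$ cannot each contain a variable found in none of the others. Hence there are a block $e\notin J$ and a set $J'$ of fewer than $\rho$ other blocks outside $J$ such that
$$\sigma_e\subseteq\bigcup_{e'\in J'}\sigma_{e'} .$$

Chain forward from $T_{J\cup\{e\}}$, and let $D$ be the clause of $\psi$ that first derives $z_e$. By the choice of $T_e$, some $x\in T_e$ is not an antecedent of $D$. Put
$$A=T_{J\cup J'}\cup(T_e\setminus\{x\}).$$
This set touches at most $K$ blocks, and it touches $e$ because $c\ge2$. Every antecedent of $D$ is derived from $A$:

- its inputs belong to $A$;
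- its outputs belong to blocks of $J$, which $A$ completes;
- its other variables of $V$ are derived because $A$ touches every block of $J\cup\{e\}$;
- its invented variables lie in $W(J)\cup\sigma_e$, and $A$ contains $T_J$ and each $T_{J\cup\{e'\}}$ with $e'\in J'$.

So $\psi$ implies $(A\to z_e)$. But $A$ does not complete $e$, so this clause is not in $G$, a contradiction.

**Proof of Theorem 2.** Define the default answer to an equivalence query to be the first clause, in some fixed order, on which the hypothesis and $G$ disagree. We have just shown that there is one. Every default answer, to either kind of query, is legal for all but $K+1\le2K$ targets. Let the teacher give the default answer whenever it is legal.

Fix the learner's random choices, and run it with default answers for at most $q$ queries. For all but $2Kq$ targets this is its actual run, and an output of this run is correct for at most one target. For a uniformly chosen target, the probability of success within $q$ queries is therefore at most
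$$\frac{2Kq+1}{NK}\le\frac{3q}{N}\le\frac12 .$$
Hence the same bound holds for some fixed target. ∎

Thus polynomial-size hypotheses with $o(n/\log n)$ invented variables require $\Omega(\sqrt n/\log^{3/2}n)$ queries for a single edit, while $O(n^2\log n)$ invented variables bring the number down to $O(\log n)$ when $\phi_0$ has polynomial size. We have not determined where between these two amounts the change occurs.

## 4 Why the oracle is needed

A *pseudorandom function* is a polynomial-time computable family $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$, indexed by $\kappa\in\{0,1\}^\lambda$, with the following property. For every probabilistic polynomial-time oracle algorithm, the advantage in distinguishing $F_\kappa$, with $\kappa$ uniform, from a random function tends to 0 as $\lambda$ grows. Such a family exists if one-way functions do [11, 14]. It is *exponentially secure* if, for some $\gamma>0$, the same holds for algorithms that run in time $2^{\gamma\lambda}$.

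**The sentence $\phi_0$.** Take a circuit of NAND gates, with $P=\lambda^{O(1)}$ wires, that computes $F_\kappa(u)$ from $\kappa$ and $u$. By adding gates, arrange that every bit of $u$ has a path to the output wire. Write $\lambda=dh$, and cut $\kappa$ into $d$ digits of $h$ bits each.

The set $U$ consists of variables $x_{j,b}$ for $1\le j\le\lambda$ and $b\in\{0,1\}$. There is one output $z$, with the clauses $(x_{j,0}\wedge x_{j,1}\to z)$. Each lane has a start variable $s$, a variable $k_{a,v}$ for each digit position $a$ and value $v$, and two variables $g^0,g^1$ for each wire $g$. Its clauses are:

- $(k_{a,v}\to g^b)$, when $g$ carries a bit of digit $a$ and that bit of $v$ is $b$;
- $(s\wedge x_{j,b}\to g^b)$, when $g$ carries bit $j$ of $u$;
- $(g_1^{b_1}\wedge g_2^{b_2}\to g^b)$, for each row of the truth table of each gate;
- $(g^1\to z)$, for the output wire $g$.

Add the clauses of property 4. The sentence is acyclic and definite.

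The target $\phi_{i,\kappa}$ adds $d+1$ facts in lane $i$: the start variable and the digits of $\kappa$. Its proof length is at most $d+2P+2$.

Whether this target implies a plain clause $(A\to z)$ does not depend on $i$. The clause is implied if $A$ contains $z$ or some pair $x_{j,0},x_{j,1}$. Failing that, it is not implied if $A$ misses both members of some pair, since the output wire then receives no value. In the remaining case $A=A_u=\{x_{j,u_j}:1\le j\le\lambda\}$ for some $u$, and the clause is implied exactly when $F_\kappa(u)=1$.

**Parameters.** A lane has $L=1+d2^h+2P$ variables. Fix an integer $\beta\ge2/\epsilon$ and take $N=L^\beta$ lanes. Then $L^{\beta+1}\le n\le2L^{\beta+1}$, so $n^\epsilon\ge L^2$. The number of facts and the proof length are therefore at most $n^\epsilon$. Moreover $q=n^{1-\epsilon}$ satisfies $q\le2N/L=o(N)$.

For part (a), take $h=1$. Then $n$ is polynomial in $\lambda$.

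For part (b), let $d$ be a constant and let $h$ grow. The proof length is then polylogarithmic in $n$. For large $h$, the size of $\phi_0$ is at most $n^3$, and $n\le2^{3(\beta+1)\lambda/d}$. So for any prescribed $\eta>0$, a suitable constant $d$ makes $n\le2^{\eta\lambda}$.

**The distinguisher.** Given an oracle $f$, run the learner on $\phi_0$ for at most $q$ queries, and within its time bound.

Answer a derivation query that is not plain by its default answer. Answer a plain one by the rule above, with $f$ in place of $F_\kappa$.

For an equivalence query $\psi$, draw $\lambda$ independent uniform strings $u$. For each, decide by forward chaining whether $\psi\vdash(A_u\to z)$, and compare the result with $f(u)$. If some $u$ gives a disagreement, return $(A_u\to z)$ as the counterexample. If none does, stop and accept. If the run ends in any other way, reject.

This takes time $n^{O(1)}$, with an exponent that depends only on the learner. In part (a) that is polynomial in $\lambda$. In part (b) it is at most $2^{\gamma\lambda}$ once $\eta$ is small enough.

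**Proof of Theorem 3.** First let $f$ be a random function. The distinguisher makes at most $q\lambda$ oracle calls. For large $\lambda$, and small $\eta$ in part (b), this is at most $2^\lambda/4$. Given the past, each test string is new with probability at least $3/4$, so it produces agreement with probability at most $3/4$. The probability of acceptance is at most $q(3/4)^\lambda$, which tends to 0.

By pseudorandomness, the probability of acceptance also tends to 0 when $f=F_\kappa$ with $\kappa$ uniform.

Now choose a lane $i$ uniformly and independently, and consider the following teacher for $\phi_{i,\kappa}$. It answers derivation queries truthfully. It answers equivalence queries by the same sampling as the distinguisher, and gives any legal answer if the sample shows no disagreement.

With the same random choices, the actual run and the simulated run coincide until the distinguisher stops or a default answer is wrong. The simulated run does not depend on $i$, and each default answer can be wrong for only one lane. So a wrong default answer occurs with probability at most $q/N$. An output of the simulated run is equivalent to $\phi_{i,\kappa}$ for at most one $i$, since each target implies only its own start variable.

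The learner therefore succeeds within $q$ queries with probability at most
$$\Pr[\text{the distinguisher accepts}]+\frac{q+1}{N},$$
which tends to 0. For every large $\lambda$ of the chosen form, we can fix $i$, $\kappa$ and the teacher's random choices so that the probability of success is at most $1/2$. ∎

Some hardness assumption is unavoidable here, since *VHL* runs in expected polynomial time if P = NP. Under the assumption of part (b), its running time without an oracle cannot be replaced by one polynomial that serves for all constant $\Delta$.
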